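# Decision making with many participants: limits to the sharing of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Participants who hold different views of an uncertain environment often have to agree on one decision. With $M$ participants and $n$ variables, the scenario approach secures a risk $\epsilon$ for each of them from about $nM/\epsilon$ scenarios. We ask how many can be saved if scenarios are drawn adaptively and processed in any way, while the cost must not exceed the chance-constrained optimum at a level $\alpha\le\epsilon/16$.

For linear programs, we show that the saving factor is at most $\epsilon/\alpha$ and that this factor is attained when $\epsilon/\alpha\le\sqrt{\min\{n,M\}}$, both up to logarithms. For convex programs, order $n\sqrt M/\epsilon$ scenarios can be necessary even when $\alpha=0$. Finally, if $M\ge n^2$ and $\alpha$ is below $\epsilon/n$ by a logarithmic factor, about $1/\epsilon$ scenarios per participant suffice on average for every convex program. The lower bounds show that neither power of $n$ can be lowered.

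**Keywords:** Convex optimization, scenario approach, multi-participant decision making, sample complexity.

## 1 Introduction

Consider $M$ participants who share a cost $c^Tx$ and a constraint $f(x,\delta)\le0$, convex in $x$. Participant $j$ describes the uncertain parameter $\delta\in\Delta$ by a probability $\mathrm{Prob}_j$. Their chance-constrained problem is

$$\mathrm{PCP}(\epsilon):\quad \min_{x\in\mathcal X\subseteq R^n}c^Tx\quad\text{subject to }\mathrm{Prob}_j\{f(x,\delta)>0\}\le\epsilon,\quad j=1,\dots,M. \tag{1}$$

This problem is posed in Section 2.3 of (M.C. Campi and G. Calafiore 2004). A feasible solution is obtained there by letting every participant draw as many scenarios as it would need alone. That paper also asks how far one participant's scenarios help the others, and proves an inequality that ties the risks of two participants together.

The single-participant sample size has order $n/\epsilon$ at fixed confidence (M.C. Campi and S. Garatti 2008). For several constraints, (G. Schildbach, L. Fagiano and M. Morari 2013) reduce the sample size under structural assumptions, and (S. Garatti et al. 2026) give collective risk certificates for datasets of prescribed sizes.

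Learning theory suggests that adaptive sampling could save much more. For a class of VC-dimension $n$, about $(n+M)/\epsilon$ examples suffice to classify well under $M$ distributions, if some member of the class is perfect (A. Blum et al. 2017, J. Chen, Q. Zhang and Y. Zhou 2018). The overhead remains logarithmic when the best member makes errors and a constant multiple of its error is accepted (H.L. Nguyen and L. Zakynthinou 2018).

These methods, however, return a vote or a lottery among several classifiers, whereas (1) calls for one point of $\mathcal X$. The closest lower bound we know is in (Z. Zhang et al. 2024). For a specially built class, order $nM/\epsilon^2$ examples are needed to find a single member whose worst error is within an additive $\epsilon$ of the best. This leaves open what happens under convexity, with a large ratio between the accepted risk and the reference risk, or with zero reference risk.

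### 1.1 Drawing scenarios on demand

Feasibility is of value only together with a guarantee on the cost. As in (J. Luedtke and S. Ahmed 2008, M.C. Campi and S. Garatti 2011), we compare the cost with the optimum of (1) at a smaller level $\alpha$. The choice $\alpha=0$ corresponds to the robust optimum, which the ordinary scenario solution never exceeds. Our question is:

> If scenarios can be requested from any participant at any time, how many are needed to find one decision that is feasible for PCP($\epsilon$) and costs no more than the optimum of PCP($\alpha$)?

We prove two lower bounds that hold for all procedures and rule out the rate $(n+M)/\epsilon$. We also give procedures that meet these bounds, up to logarithms, in the parameter ranges specified below.

## 2 Multi-Participant Scenario Procedures

Throughout, $\mathcal X$ is compact and convex, and $f$ is convex and continuous in $x$. The program is *linear* if $f$ is affine in $x$. Measurability of the events considered is assumed.

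**Definition 1 (Violation probabilities).** Let $V_j(x)\doteq\mathrm{Prob}_j\{f(x,\delta)>0\}$. A point $x\in\mathcal X$ is an *$\epsilon$-level solution* if $V_j(x)\le\epsilon$ for all $j$. ⋆

**Assumption 1.** The parameters satisfy $\epsilon,\beta\in(0,1/8]$ and $0\le\alpha\le\epsilon/16$, and PCP($\alpha$) is feasible. ⋆

Each $V_j$ is lower semicontinuous, so PCP($\alpha$) has an optimal solution $x^\circ$. We write $J(\alpha)\doteq c^Tx^\circ$.

**Definition 2 (Procedure).** A *procedure with budget $N$* knows $\mathcal X,c,f$ and the parameters, but not the probabilities. At most $N$ times, it selects a participant $j$, using the past and its own randomness, and receives an independent scenario from $\mathrm{Prob}_j$. It then returns $\hat x\in\mathcal X$. It *succeeds* if $\hat x$ is an $\epsilon$-level solution and $c^T\hat x\le J(\alpha)$. ⋆

**Definition 3 (Sample complexity).** $N_{\rm conv}$ is the least $N$ such that every convex program with $n$ variables admits a procedure with budget $N$ that succeeds with probability at least $1-\beta$, for all $\mathrm{Prob}_1,\dots,\mathrm{Prob}_M$ satisfying Assumption 1. $N_{\rm lin}$ is the same quantity for linear programs. ⋆

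Clearly $N_{\rm lin}\le N_{\rm conv}$, and both are nondecreasing in $n$, $M$ and $\alpha$. Below, $c_0$ and $C$ are positive absolute constants, and $\Lambda\doteq\ln\frac{nM}{\epsilon\beta}$.

**Theorem 1.** *Under Assumption 1,*

$$N_{\rm lin}\ \ge\ \frac{c_0}{\ln(3M)}\cdot\frac{nM\alpha}{\epsilon^2}. \tag{2}$$

*If moreover $\alpha\ge\epsilon/\sqrt{\min\{n,M\}}$, then*

$$N_{\rm lin}\ \le\ C\Lambda^3\,\frac{nM\alpha}{\epsilon^2}. \tag{3}$$
⋆

Bound (2) vanishes with $\alpha$. For convex programs there is a second obstacle, which does not.

**Theorem 2.** *Under Assumption 1, and in particular for $\alpha=0$,*

$$N_{\rm conv}\ \ge\ c_0\,\frac{M+n\sqrt M}{\epsilon}. \tag{4}$$
⋆

**Theorem 3.** *Under Assumption 1, if $\alpha\le\epsilon/(Cn\Lambda^2)$, then*

$$N_{\rm conv}\ \le\ C\Lambda^3\,\frac{M+n^2}{\epsilon}. \tag{5}$$
⋆

The proofs are given in Section 3.

### 2.1 Discussion on main results

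*Remark 1 (The value of cooperation).* If $\alpha$ is a fixed fraction of $\epsilon$, no procedure improves on the order $nM/\epsilon$ by more than a logarithm. In the range of (3), the best saving factor is $\epsilon/\alpha$ up to logarithms. Participants therefore save scenarios in proportion to the conservatism they accept in the cost guarantee. ⋆

*Remark 2 (Two sharp thresholds).* When $M\ge n^2$ and $\alpha\le\epsilon/(Cn\Lambda^2)$, the average participant supplies only $O(\Lambda^3/\epsilon)$ scenarios. Fix $\gamma\in(0,1)$. If $M\le n^{2-\gamma}$, then by (4) the worst-case average is at least of order $n^{\gamma/2}/\epsilon$. If $\alpha\ge\epsilon/n^{1-\gamma}$, then by (2) it is at least of order $n^\gamma/(\epsilon\ln(3M))$. So both powers of $n$ are optimal. ⋆

*Remark 3 (One decision or a lottery).* For $\alpha=0$, apply Lemma 3 below with $L=100q$ and $N_0=0$, and pick one candidate at random. This uses $O(\Lambda^3(n+M)/\epsilon)$ scenarios. With confidence $1-\beta$, each participant's chance constraint then holds for 99% of the picks. The term $n\sqrt M$ in (4) is thus the price of satisfying everybody with the same point. ⋆

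*Remark 4 (Computation).* Our procedures discard scenarios optimally, and we do not claim they are efficient. For $\alpha=0$, one may set $\kappa=0$ in Section 3.1. Theorem 3 then needs only ordinary scenario programs and a final linear program. ⋆

*Remark 5 (What remains open).* We do not determine the order of $N_{\rm conv}$ or $N_{\rm lin}$ for all parameters. In particular, we do not know whether (4) is tight for $1\ll M\ll n^2$. Its example uses polyhedral constraints with exponentially many facets. No linear example can give a larger power of $M$ when $\alpha=0$ and $256\le M\le n$, since (3) and monotonicity then yield $N_{\rm lin}\le C\Lambda^3n\sqrt M/\epsilon$. ⋆

## 3 Technical preliminaries and proofs

### 3.1 Preliminaries

**Lemma 1 (Helly).** *Finitely many convex sets in $R^n$ have a common point if every $n+1$ or fewer of them do.* ⋆

Ties in the cost are always broken lexicographically by $x_1,\dots,x_n$. The points of $\mathcal X$ that precede a given point in this order form a convex set. By Lemma 1, the solution of a feasible scenario program is therefore also the solution of a subprogram with at most $n$ scenarios.

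**Masked participants.** The lower bounds hide information behind random linear equations. This is the principle of linear secret sharing. A related device, over a finite field, appears in (N. Haghtalab, O. Montasser and M. Qiao 2025).

Put $p\doteq8\epsilon$, and call a scenario *void* if $f(\cdot,\delta)\equiv0$. A random instance is specified by a random set $S$ of *special* participants and by *pads* $u_j$. The pads are uniform on $[-1,1]^d$, and independent of each other and of $S$.

A *masked* participant $j$ returns a void scenario with probability $1-p$. Otherwise it returns $(j,a,\xi,b)$, where $a$ is uniform on $[-1,1]^d$, $\xi$ is independent of $a$ with a known law, and

$$b=a^Tu_j+e_j(\xi). \tag{6}$$

If $j\notin S$, the *offset* $e_j$ is zero. If $j\in S$, it is a known function of $j$, $\xi$ and the pads of a fixed group of participants, none of which can be special together with $j$. Participants that are not masked have known probabilities.

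**Lemma 2.** *There is $\rho=\rho(d,M)\in(0,1]$ with the following property. Suppose that all offsets are bounded by $\rho$ in absolute value, and that a procedure with budget $N$ identifies $S$ with probability at least $7/8$. Then some randomized algorithm, which only asks questions of the form "is $j\in S$?", identifies $S$ with probability at least $3/4$ and asks at most $8\epsilon N/d$ questions on average.* ⋆

**Proof.** Draw in advance all void/non-void outcomes and all pairs $(a,\xi)$. Let the rows of $A_j$ be the vectors $a^T$ of the first $d$ non-void scenarios of participant $j$, and let $E_j\in R^d$ collect their offsets. The matrix $A_j$ is almost surely invertible.

Modify the experiment by using the pad $u_j-A_j^{-1}E_j$ for each $j\in S$. Conditionally on everything except the special pads, this translates each of them by a fixed vector. A translation by $v$ changes the uniform law on the cube by at most $\min\{1,\|v\|_1\}$ in total variation. The two experiments are therefore at distance at most

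$$M\cdot E\min\{1,\rho\|A_1^{-1}\|_{\infty\to1}\}.$$

By dominated convergence, this is at most $1/8$ for small $\rho$.

In the modified experiment, the first $d$ non-void scenarios of $j$ have $b=a^Tu_j$, whatever $S$ is. The algorithm can thus generate everything except $S$ and simulate the procedure. It asks about $j$ only when a $(d+1)$-th non-void scenario of $j$ is needed, and the answer lets it generate all further scenarios of $j$. Masked participants deliver at most $pN$ non-void scenarios on average, which bounds the number of questions. ⋆

We shall combine Lemma 2 with an elementary fact. If $\sigma$ is uniform on $k$ values and an algorithm asks questions "is $\sigma=s$?", then for every integer $h\ge1$,

$$\Pr\{\text{it names }\sigma\text{ after fewer than }h\text{ questions}\}\le h/k. \tag{7}$$

Indeed, fix its randomness. Then $\sigma$ must be one of the first $h-1$ values asked, or the value named, on the run in which all answers are negative.

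**A negotiation.** Both upper bounds use the following scheme. The doubling rule is taken from (K.L. Clarkson 1995) and from collaborative learning. Keeping a test set until it raises an objection is in the spirit of (C. Dwork et al. 2015).

Let $q$ be the least positive integer with $2^q\ge(10^4nMq/\epsilon)^3/\beta$, so that $q=O(\Lambda)$. Fix integers $1\le L\le100nq$ and $0\le N_0\le1025nq^2/\epsilon$, and put

$$\eta=\frac{\epsilon}{16q},\qquad m=\Big\lceil\frac{12q}{\eta}\Big\rceil,\qquad W=2M+\Big\lceil\frac{896Lnq^2}{\epsilon}\Big\rceil,\qquad \kappa=2\alpha W+q.$$

Note that $M(W+N_0)<2^q$. Each participant $j$ draws $N_0$ *base* scenarios, $N_j=1$ *training* scenario and $m$ *test* scenarios. For $l=1,\dots,L$:

1. The candidate $x_l$ minimizes the cost over the points of $\mathcal X$ that violate at most $\kappa$ training scenarios in total, and at most $2\alpha N_0+q$ base scenarios of each participant.
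2. Participant $j$ *objects* if at least $\eta m/2$ scenarios of its current test set are violated by some candidate proposed since that set was drawn.
3. Every objector replaces its test set with a fresh one and doubles $N_j$ by drawing more training scenarios.

The scheme aborts if step 1 is infeasible or if $\sum_jN_j$ would exceed $W$. Let $T_j$ be the set of indices $l$ at which $j$ objects. As long as there is no abort, $2^{|T_j|}\le W$, so $|T_j|<q$. The number of scenarios drawn is therefore always at most

$$MN_0+W+Mqm=MN_0+O\big((Mq^3+Lnq^2)/\epsilon\big). \tag{8}$$

**Lemma 3.** *Suppose that $\alpha Lq\le\epsilon/512$. With probability at least $1-\beta/2$, the scheme does not abort, every candidate costs at most $J(\alpha)$, and*

$$V_j(x)\le\epsilon/16\quad\text{for all }j\text{ and all }x\in\mathrm{conv}\{x_l:l\notin T_j\}. \tag{9}$$
⋆

**Proof.** *Cost.* Suppose that at most $N$ scenarios are drawn, and that each is violated by a fixed point with conditional probability at most $\theta$. The number $Z$ of violations has $E\,2^Z\le(1+\theta)^N\le2^{2\theta N}$. Hence

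$$\Pr\{Z>2\theta N+q\}\le2^{-q}. \tag{10}$$

Apply this to $x^\circ$. Except with probability $(M+1)2^{-q}$, the point $x^\circ$ is always feasible in step 1, and so $c^Tx_l\le J(\alpha)$.

*Generalization.* We adapt the compression argument of (S. Floyd and M. Warmuth 1995) to adaptive sampling. Draw in advance $W$ training scenarios and $q$ test sets for each participant, and condition on the base and test sets.

Fix a set $B$ of at most $n$ positions among the base and training scenarios. Condition also on the scenarios in $B$, and let $x_B$ be the solution of their program, if it is feasible. Whenever the scheme reveals a training scenario of $j$ outside $B$, multiply a running product by $e^{V_j(x_B)/2}$, and also by $1/2$ if $x_B$ violates that scenario.

Since $1-v/2\le e^{-v/2}$, this product is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever reaches $e^{(n+1)q}$ with probability at most $e^{-(n+1)q}$. There are at most $2^{qn}$ sets $B$.

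Each $x_l$ solves the program made of the base and training scenarios it satisfies, so it equals some $x_B$. Except with probability $2^{-q}$, we therefore have at every iteration, with the current sizes $N_j$,

$$\sum_jN_jV_j(x_l)\le n+2\kappa+2(n+1)q\le4\alpha W+7nq. \tag{11}$$

*Tests.* Fix one test set of participant $j$. Consider the auxiliary run in which $j$ never objects after receiving it. The candidates of this run are independent of that test set. They agree with the actual candidates up to and including the iteration at which the set causes an objection.

Let $A_l\subseteq\Delta$ consist of the scenarios violated by some auxiliary candidate, from the first use of the test set up to iteration $l$. If $\mathrm{Prob}_j(A_l)\le\eta/4$, Chernoff's bound shows that at least $\eta m/2$ test scenarios fall in $A_l$ with probability at most $e^{-\eta m/12}$. If $\mathrm{Prob}_j(A_l)>\eta$, fewer than $\eta m/2$ do so with probability at most $e^{-\eta m/8}$. Except with probability $MqL2^{-q}$, it follows that throughout the actual run:

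- an objection implies $\mathrm{Prob}_j(A_l)>\eta/4$;
- the absence of an objection implies $\mathrm{Prob}_j(A_l)\le\eta$.

*Conclusion.* The exceptional probabilities sum to at most $\beta/2$. Assume that none of the exceptions occurs.

An objection by $j$ calls for $N_j$ new training scenarios. Over the iterations covered by its test set, $N_j$ was constant and $\sum_lV_j(x_l)>\eta/4$. Different test sets of $j$ cover disjoint iterations. By (11), the total number of training scenarios called for is at most

$$M+\frac{4L}{\eta}(4\alpha W+7nq)\le M+\frac W2+\frac{448Lnq^2}{\epsilon}\le W.$$

So there is no abort. Participant $j$ uses at most $q$ test sets, and thus the scenarios violated by some $x_l$ with $l\notin T_j$ have probability at most $q\eta=\epsilon/16$. Convexity gives (9). ⋆

For linear programs, we also need to know that a point cannot overfit many participants at once. The proof is the symmetrization of (V. Vapnik and A. Chervonenkis 1971).

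**Lemma 4.** *Let the program be linear, and let $Y\subseteq\mathcal X$ be a fixed set of affine dimension at most $v$. Let $s\ge1$ be an integer, and suppose that $s\theta N_0\ge32(s+v)q$ and $2sN_0<2^q$. Draw $N_0$ scenarios from each participant. With probability at least $1-2^{-q}$, every $x\in Y$ that violates at most $\theta N_0/4$ scenarios of each participant has $V_j(x)>\theta$ for fewer than $s$ indices $j$.* ⋆

**Proof.** Fix $s$ participants, put $D=s\theta N_0$, and draw an independent copy of their $sN_0$ scenarios. Suppose that some $x\in Y$ violates at most $D/4$ of the originals, but has $V_j(x)>\theta$ for all $s$ participants. Since $D\ge32$, Chebyshev's inequality shows that it violates at least $3D/4$ of the copies with probability at least $1/2$.

As $x$ ranges over $Y$, the $2sN_0$ affine inequalities show at most $(2sN_0+1)^v\le2^{qv}$ patterns of violation. Swap each scenario with its copy independently with probability $1/2$, which preserves the joint law. For a pattern with $T\ge3D/4$ violations in all, the above event requires the copies to have at least $T/2$ more violations than the originals. By Hoeffding's inequality, this has probability at most $e^{-T/8}\le e^{-3D/32}$.

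There are at most $2^{qs}$ choices of participants. The total probability is therefore at most $2\cdot2^{q(s+v)}e^{-3(s+v)q}\le2^{-q}$. ⋆

### 3.2 Proof of Theorem 1

**Proof of the lower bound (2)**

We build a program with many *plans*, of which only one is valid. Each plan is checked by its own masked participant. One further participant tolerates any single plan but rejects mixtures of many plans. This prevents a procedure from escaping the checks by averaging.

Assume $\alpha>0$, and put

$$Q=\lceil8\epsilon/\alpha\rceil,\qquad r=\lceil17\ln(3M)\rceil,\qquad d=\lfloor n/(rQ)\rfloor-3.$$

If $M\le4$ or $n<8rQ$, then (2) follows from Appendix A. Otherwise $d\ge n/(2rQ)$, and $M'\doteq4\lfloor(M-1)/4\rfloor\ge M/2$.

*Plans.* Arrange $rQ$ *cells* in $r$ rows of length $Q$. Each plan $j=1,\dots,M'$ occupies one cell in every row. We choose these cells so that

$$\text{any }s\text{ plans, }1\le s\le\lceil Q/5\rceil,\text{ occupy more than }5rs/8\text{ cells}. \tag{12}$$

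To see that this is possible, choose them uniformly and independently. Expose the $rs$ choices of $s$ given plans in turn. Each repeats an earlier cell with conditional probability below $1/5$. By Hoeffding's inequality, at least $3rs/8$ repeats occur with probability at most $e^{-rs/17}\le(3M)^{-s}$. Summing over all sets of plans gives at most $\sum_{s\ge1}3^{-s}<1$.

*The program.* Each cell carries variables $(w,z,y)\in R\times R^2\times R^d$, so at most $n$ variables are used. Choose distinct unit vectors $z_1,\dots,z_{M'}\in R^2$. For $y\in[-1,1]^d$, let $x(j,y)$ equal $(1,z_j,y)$ in the cells of plan $j$ and zero elsewhere. Let $\mathcal X$ be the convex hull of these points and the origin. The cost is minus the sum of all the variables $w$.

Participant $M'+1$ returns a void scenario with probability $1-p$. Otherwise it picks a uniformly random cell and requires $w\le0$ there. Any later participants return only void scenarios.

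Participants $j\le M'$ are masked, with $\xi$ a uniformly random row. Their constraint acts on the cell of plan $j$ in row $\xi$:

$$a^Ty-(b-\rho)w-K(w-z_j^Tz)\le0. \tag{13}$$

Here $\rho$ comes from Lemma 2, and $K$ satisfies $K(1-z_j^Tz_i)\ge2d+1$ for all $i\ne j$. We take $S=\{\sigma\}$, with $\sigma$ uniform on the plans and offset $e_\sigma\equiv\rho$.

*Feasibility.* Consider $x(\sigma,u_\sigma)$. For $j=\sigma$, (13) holds with equality. For $j\neq\sigma$, it is trivial outside the cells of plan $\sigma$, and it holds in those cells by the choice of $K$. Participant $M'+1$ is violated with probability $p/Q\le\alpha$. Thus Assumption 1 holds and $J(\alpha)<0$.

*A successful output reveals $\sigma$.* Such an output has negative cost. It can therefore be written as $\hat x=\sum_{j\in Z}\mu_jx(j,y_j)$, with $Z\ne\emptyset$ and all $\mu_j>0$. Participant $M'+1$ forces $Z$ to occupy at most $rQ/8$ cells. By (12), $s\doteq|Z|<\lceil Q/5\rceil$.

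We now use the unique-neighbor count familiar from expander codes (M. Sipser and D. Spielman 1996). By (12), more than $2(5rs/8)-rs=rs/4$ cells are occupied by exactly one plan of $Z$. Some $j\in Z$ is therefore alone in more than $r/4$ of its cells, and such a $j$ can be found from $\hat x$.

If $j\ne\sigma$, the left side of (13) in these cells equals $\mu_j\big(a^T(y_j-u_j)+\rho\big)$. This is positive with probability at least $1/2$, which would give $V_j(\hat x)>p/8=\epsilon$. Hence $j=\sigma$.

*Counting.* By (7), the algorithm of Lemma 2 asks at least $M'/4$ questions with probability at least $3/4-1/4$. Thus $8\epsilon N/d\ge M'/8$, and

$$N\ \ge\ \frac{Md}{128\epsilon}\ \ge\ \frac{nM}{256\,rQ\,\epsilon}.$$

Since $Q\le9\epsilon/\alpha$, this proves (2).

**Proof of the upper bound (3)**

Put $R=\epsilon/\alpha$, so that $R^2\le\min\{n,M\}$, and let

$$L=\max\{1,\lfloor R/(512q)\rfloor\},\qquad N_0=\lceil1024nq^2/(L\epsilon)\rceil.$$

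We first find a compact convex set $Y$, of dimension at most $n/L$, that contains an $(\epsilon/16)$-level solution $\bar x$ of cost at most $J(\alpha)$.

If $R<512q$, then $L=1$, and we take $Y=\mathcal X$ and $\bar x=x^\circ$. Otherwise, run the negotiation and let $Y$ be the convex hull of the candidates. Its dimension is below $L\le n/L$. Assume that the conclusions of Lemma 3 hold, so that every point of $Y$ costs at most $J(\alpha)$.

For each participant, a point of $Y$ violates at most $L(2\alpha N_0+q)\le\epsilon N_0/64$ base scenarios. Here we used $\alpha L\le\epsilon/512$ and $\epsilon N_0\ge1024Lq^2$. Apply Lemma 4 to the set $\mathcal X$ and the base scenarios, with $v=n$, $\theta=\epsilon/16$ and $s=\lceil L/q\rceil\le n$. Except with probability $2^{-q}$,

$$\text{every }x\in Y\text{ has }V_j(x)>\epsilon/16\text{ for fewer than }\lceil L/q\rceil\text{ indices }j. \tag{14}$$

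For $t$ in the probability simplex of $R^L$, put $x(t)=\sum_lt_lx_l$. Suppose that $\bar x$ does not exist. Then the relatively open sets $U_j=\{t:V_j(x(t))>\epsilon/16\}$ cover the simplex. By (9), $\sum_{i\in T_j}t_i>0$ on $U_j$. Take a partition of unity $(\varphi_j)$ subordinate to this cover, and define

$$g_l(t)=\sum_{j:\ l\in T_j}\varphi_j(t)\,\frac{t_l}{\sum_{i\in T_j}t_i},\qquad l=1,\dots,L,$$

where a term is zero if $\varphi_j(t)=0$.

The map $g$ is continuous and sends each face of the simplex into itself. By a standard consequence of Brouwer's theorem, such a map is onto. Choose $t$ for which $g(t)$ is the barycenter. Every $l$ then belongs to some $T_j$ with $t\in U_j$. Since $|T_j|<q$, there are at least $\lceil L/q\rceil$ such indices $j$. This contradicts (14), so $\bar x$ exists.

To finish, draw $N_0$ fresh scenarios from each participant. Return the cheapest point of $Y$ that violates at most $\epsilon N_0/4$ of them for each participant. By (10), $\bar x$ qualifies except with probability $M2^{-q}$. By Lemma 4 with $s=1$ and $\theta=\epsilon$, every qualifying point is an $\epsilon$-level solution, except with probability $2^{-q}$.

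The total failure probability is at most $\beta/2+(M+2)2^{-q}\le\beta$. By (8), the budget is

$$O\Big(\frac{Mnq^2}{L\epsilon}+\frac{Mq^3}{\epsilon}+\frac{Lnq^2}{\epsilon}\Big)=O\Big(\frac{nMq^3}{R\epsilon}\Big),$$

because $R/(1024q)\le L\le R$, $R\le n$ and $R^2\le M$. This is (3). ⋆

### 3.3 Proof of Theorem 2

We arrange about $\sqrt M$ searches, each costing order $n/\epsilon$ scenarios, that reuse the same variables. In each search one special participant is hidden among many ordinary ones. The ordinary participants leave a small box free in their variables, and the next search takes place inside these boxes. The location of the boxes is encoded by a point on a circle, which the special participant forces the decision to reproduce.

By monotonicity, we may take $\alpha=0$. In view of Appendix A, it suffices to prove a bound of order $n\min\{\sqrt M,n\}/\epsilon$ when $M\ge64$ and $n\ge32$. Let $k$ be the largest multiple of 8 not exceeding $\min\{\sqrt M,n/4\}$, and put $d=\lfloor n/k\rfloor-1\ge n/(2k)$.

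The variables are

$$y_1,\dots,y_k\in[-2,2]^d,\qquad t_1,\dots,t_{k/2}\in[-1,1]^2,$$

and the cost is zero. There is a masked participant $(l,s)$ for each *level* $l\le k/2$ and each *block* $s\le k$. The other participants return only void scenarios. We take $S=\{(l,\sigma_l):l\le k/2\}$, where $\sigma_1,\dots,\sigma_{k/2}$ are uniformly random distinct blocks.

*Records.* Choose $\lambda\in(0,1/2]$ with $7d\lambda\le\rho$. Fix a rounding map $u\mapsto[u]$ from $[-1,1]^d$ to a finite subset $G$ of this cube, with $\|u-[u]\|_\infty\le\lambda$.

A *record* $h$ consists of one marked block and a point $g_s(h)\in G$ for each unmarked block $s$. Assign distinct unit vectors $z(h)\in R^2$ to the finitely many records. The *true record* $h_l^*$ of level $l$ marks $\sigma_l$ and has $g_s(h_l^*)=[u_{l,s}]$ for $s\ne\sigma_l$.

A sequence $\mathbf h=(h_1,\dots,h_{l-1})$ is *admissible for $s$* if none of its records marks $s$. In that case, put

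$$\bar y_s(\mathbf h)=\sum_{i<l}\lambda^{i-1}g_s(h_i).$$

*The program.* Let $\xi$ be uniform on $[-1,1]^2$. For a non-void scenario of participant $(l,s)$, let $f$ be the maximum, over all $\mathbf h$ of length $l-1$ admissible for $s$, of

$$f_{\mathbf h}=\lambda^{1-l}a^T\big(y_s-\bar y_s(\mathbf h)\big)+\lambda\xi^Tt_l-b-5d\lambda-K\sum_{i<l}\big(1-z(h_i)^Tt_i\big). \tag{15}$$

This maximum of affine functions is convex, and its definition does not involve $S$ or the pads. The offset of the special participant $(l,\sigma_l)$ is

$$e(\xi)=\lambda\xi^Tz(h_l^*)-5d\lambda.$$

It is bounded by $7d\lambda\le\rho$, and the only pads it involves are those of the other participants of level $l$. So Lemma 2 applies.

*Feasibility.* Write $\mathbf h^*_l=(h_1^*,\dots,h_{l-1}^*)$. Set $t_l^*=z(h_l^*)$ and

$$y_s^*=\begin{cases}\bar y_s(\mathbf h_l^*)+\lambda^{l-1}u_{l,s},& s=\sigma_l,\\ \bar y_s(\mathbf h^*_{k/2+1}),& s\notin\{\sigma_1,\dots,\sigma_{k/2}\}.\end{cases}$$

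This point lies in $\mathcal X$ because $\lambda\le1/2$. We check that every term (15) is nonpositive there.

- If $\mathbf h\ne\mathbf h_l^*$, the sum multiplying $K$ is at least $\min_{h\ne h'}(1-z(h)^Tz(h'))>0$. The other terms are bounded uniformly over the instances and their scenarios. A large enough fixed $K$ therefore gives $f_{\mathbf h}\le0$.
- If $\mathbf h=\mathbf h_l^*$ and $s=\sigma_l$, then $f_{\mathbf h}=0$ by (6).
- If $\mathbf h=\mathbf h_l^*$ and $s\ne\sigma_l$, then $\lambda^{1-l}(y_s^*-\bar y_s(\mathbf h))$ is within $\lambda/(1-\lambda)\le2\lambda$ of $[u_{l,s}]$ in the maximum norm. It is thus within $3\lambda$ of $u_{l,s}$, and $f_{\mathbf h}\le3d\lambda+2\lambda-5d\lambda\le0$.

Hence PCP(0) is feasible.

*A successful output reveals $S$.* We show by induction that every $\epsilon$-level solution has $t_l=t_l^*$. Suppose this holds at the levels before $l$. The sequence $\mathbf h_l^*$ is admissible for $s=\sigma_l$, and for participant $(l,\sigma_l)$ its term equals

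$$\lambda^{1-l}a^T(y_s-y_s^*)+\lambda\xi^T(t_l-t_l^*).$$

If $t_l\ne t_l^*$, this is a nonzero linear form in $(a,\xi)$, so it is positive with probability $1/2$. The violation probability would then be at least $p/2>\epsilon$. Thus $t_l=z(h_l^*)$, which determines $\sigma_l$.

*Counting.* Consider the algorithm of Lemma 2. Fix $l$ and condition on $(\sigma_i)_{i\ne l}$. This determines all answers outside level $l$ and leaves $\sigma_l$ uniform on more than $k/2$ values. By (7), the algorithm is correct with fewer than $k/8$ questions at level $l$ with probability at most $1/4$.

Removing the conditioning, it asks at least $k/8$ questions at level $l$ with probability at least $1/2$. Summing expectations over the $k/2$ levels gives $8\epsilon N/d\ge k^2/32$. Therefore

$$N\ \ge\ \frac{dk^2}{256\epsilon}\ \ge\ \frac{nk}{512\epsilon}.$$

Since $k\ge\frac12\min\{\sqrt M,n/4\}$, this proves (4). ⋆

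### 3.4 Proof of Theorem 3

We turn the candidates into a single decision by Helly's lemma. This use of it goes back to (D. Kane et al. 2019, O. Bousquet et al. 2020).

Run the negotiation with $N_0=0$ and $L=(n+1)q$. For $C$ large enough, the hypothesis on $\alpha$ gives $\alpha Lq\le\epsilon/512$, so Lemma 3 applies.

Since $|T_j|<q$, any $n+1$ of the sets $T_j$ together miss some index $l$. Hence any $n+1$ of the polytopes $\mathrm{conv}\{x_l:l\notin T_j\}$ share a candidate. By Lemma 1, all $M$ polytopes have a common point, which we return. It is an $\epsilon$-level solution by (9), and it costs at most $J(\alpha)$ because all candidates do. The budget (8) is $O((M+n^2)q^3/\epsilon)$, which is (5). ⋆

## A Two elementary lower bounds

We show that $N_{\rm lin}\ge c_0\max\{M,n\}/\epsilon$ already for $\alpha=0$. Both examples have zero cost, and $p=8\epsilon$ as before.

### A.1 Many participants

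Let $\mathcal X=[-1,1]$, and choose a participant and a sign $s$ uniformly at random. That participant requires $sx\ge1$ with probability $p$, and all other scenarios are void. The only $\epsilon$-level solution is $x=s$.

Comparing with the run in which all scenarios are void, a procedure sees a non-void scenario with probability at most $pN/M$. It therefore succeeds with probability at most $1/2+pN/M$. This forces $N\ge3M/(64\epsilon)$.

### A.2 Many variables

Let $u$ be uniform on $\mathcal X=[-1,1]^n$. With probability $p$, a single participant returns $(a,a^Tu)$, where $a$ is uniform on the cube, and requires $a^Tx\le a^Tu$. All other scenarios are void. The only $\epsilon$-level solution is $x=u$.

Given fewer than $n$ non-void scenarios, the conditional law of $u$ almost surely has no atoms. A procedure must therefore see at least $n$ of them with probability at least $7/8$. Hence $pN\ge7n/8$, that is, $N\ge7n/(64\epsilon)$.
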